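\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{corollary}[Lemma]{Corollary}
\newtheorem{assumption}[Lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Optimal Exponent in the Strong Invariance Principle for $L^1$ Valued Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely the partial sums of a stationary time series in $L^1[0,1]$ can be approximated by a Brownian motion. We assume $p>2$ moments, strong mixing coefficients of order $k^{-b}$ and integrated mean square smoothness of order $\eta\in(0,1]$. With $\theta=b(1-2/p)$ and
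\[
\gamma=\frac{2\eta\theta-(2\eta+1)}{2\theta+2(b+1)(2\eta+1)},
\]
we prove a strong invariance principle with error $n^{1/2-\gamma}(\log n)^9$ whenever $\gamma>0$. The exponent is optimal for all values of the parameters, even under $\beta$-mixing, and for $\gamma\le0$ the central limit theorem can fail. Bastian (2025) stated such a principle with an unspecified exponent under $\beta$-mixing. We determine exactly for which parameters that statement holds, and we describe the consequences for the $L^1$ cusum statistic.
\end{abstract}

\section{Introduction}

\textbf{Gaussian Approximation for Change Point Detection}
Let $(\epsilon_i)_{i\in\Z}$ be the stationary, centered errors of a functional time series and let $S_n=\epsilon_1+\dots+\epsilon_n$. Cusum tests for a change in the mean are calibrated by replacing $S_n$ with a Brownian motion $B$, and this replacement has to be accurate in the norm used by the test. Bastian (2025) proposed tests based on the $L^1$ norm. Their theory rests on Theorem 2.2 of that paper, which asserts that
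\begin{equation}\label{sip}
\norm{S_n-B(n)}_1=O(n^{1/2-\gamma'})\quad\text{almost surely, for some }\gamma'>0,
\end{equation}
under conditions on the moments, the $\beta$-mixing coefficients and the smoothness of the errors. Here we find the best possible exponent in \eqref{sip}.

\medskip\noindent
\textbf{Smoothness and dependence}
The space $L^1$ is not of type 2, so moments of $\norm{\epsilon_0}_1$ alone do not control $S_n/\sqrt n$. One also has to limit the fluctuations of the curves at fine spatial scales. A condition on the covariance of $\epsilon_0$ does this for a single curve. However, a fluctuation that is rare and persists for a long time contributes far more to $S_n$ than to this covariance. The mixing rate that is needed therefore depends on the smoothness.

\medskip\noindent
\textbf{Literature Review}
Strong invariance principles with polynomial rates for $\beta$-mixing sequences in Banach spaces go back to Dehling (1983a), on whose theorem Bastian (2025) builds. Versions for continuous functions, again under $\beta$-mixing, appear in Kutta and Kokoszka (2025) and Basu and Otto (2026). The first of these papers also bounds the Prokhorov distance under strong mixing. None of these works identifies the best exponent. In Hilbert spaces, Dehling and Philipp (1982) treat strongly mixing sequences, and Lu et al.\ (2022) give explicit rates under geometric $\beta$-mixing. For rates in the real valued strongly mixing case see Merlev\`ede and Rio (2012).

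In $L^1$ itself, D\'ed\'e (2009), Cuny (2017) and Dedecker and Merlev\`ede (2017) prove central limit theorems and invariance principles under projective conditions. The almost sure error obtained by Cuny is $o(\sqrt{n\log\log n})$. Heinrichs and Rodr\'iguez (2026) prove a weak invariance principle for locally stationary sequences that covers $L^1$. To our knowledge, neither a polynomial almost sure rate under strong mixing nor the optimal exponent under $\beta$-mixing was known for general $L^1$ valued sequences.

\medskip\noindent
\textbf{Main Contributions}
\begin{enumerate}
\item[i)] We prove a strong invariance principle in $L^1$ with an explicit exponent $\gamma$. It requires strong mixing only, and the error is controlled both almost surely and in mean.
\item[ii)] We show that $\gamma$ is optimal for every combination of moments, mixing rate and smoothness. The condition $\gamma>0$ is the exact threshold for the central limit theorem in these classes.
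\item[iii)] We show that the assumptions of Bastian (2025), with $2+\delta$ moments and smoothness $\eta$, imply \eqref{sip} if and only if $\eta\ge\delta/(4+4\delta)$.
\end{enumerate}

\noindent
\textbf{Detailed Explanation of Contributions}
For the upper bound we split each curve into Haar levels and dominate the $L^1$ norm on each level by a weighted Euclidean norm, a standard change of density. Block sums are truncated level by level, using the Fuk--Nagaev inequality of Rio (2017). Strongly mixing blocks cannot in general be replaced by independent ones at a cost that is free of the dimension (Dehling, 1983b). We avoid this obstacle by smoothing with Gaussian noise, after which the cost of replacing a block is a covariance in a Hilbert space. Gaussian smoothing with $L^2$ bounds on likelihood ratios was used for independent sums by Zhai (2018).

The independent blocks are then coupled with Gaussian vectors by the martingale embedding method of Eldan et al.\ (2020). See Mies and Steland (2023) for a sequential coupling based on their result and Ruan (2026) for coordinatewise bounds. We use this step only as a tool, and prove the version we need.

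For the lower bound we superpose sparse moving averages that live on different spatial scales. Superpositions of rare components are a familiar source of counterexamples under mixing (Herrndorf, 1983; Giraudo and Voln\'y, 2014). The obstruction to a good coupling is the distance between a lattice valued vector and a Gaussian one, as in Zhai (2018).

\medskip\noindent
\textbf{Structure of the Paper}
Section \ref{sec2} states the invariance principle and the lower bound. Section \ref{sec3} applies them to the cusum statistic. Section \ref{sec4} contains all proofs.

\section{$L^1$ valued time series}\label{sec2}

Write $L^1=L^1[0,1]$, with norm $\norm{\cdot}_1$. Random elements of $L^1$ are identified with jointly measurable processes. For random elements $U,V$ let
\[
\alpha(U,V)=\sup\{|\p(E\cap F)-\p(E)\p(F)|:E\in\sigma(U),\,F\in\sigma(V)\},
\]
and let $\beta(U,V)$ be the total variation distance between their joint law and the product of their laws. The coefficients $\alpha(k)$ and $\beta(k)$ are obtained for $U=(\epsilon_i)_{i\le0}$ and $V=(\epsilon_i)_{i\ge k}$. They satisfy $\alpha(k)\le\beta(k)$.

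\begin{assumption}
The sequence $(\epsilon_i)_{i\in\Z}$ is strictly stationary, centered and $L^1$ valued. For some $p\in(2,\infty)$, $b\in(0,\infty)$, $\eta\in(0,1]$ and $C_1<\infty$:
\begin{enumerate}
\item[B1)] $\E\norm{\epsilon_0}_1^p<\infty$.
\item[B2)] $\alpha(k)\le C_1k^{-b}$ for all $k\ge1$.
\item[B3)] $\displaystyle\int_0^{1-y}\big(\E(\epsilon_0(t+y)-\epsilon_0(t))^2\big)^{1/2}dt\le C_1y^\eta$ for all $y\in(0,1)$.
\end{enumerate}
\end{assumption}

Define
\begin{equation}\label{gamma}
\theta=b\Big(1-\frac2p\Big),\qquad
\gamma=\gamma(p,b,\eta)=\frac{2\eta\theta-(2\eta+1)}{2\theta+2(b+1)(2\eta+1)}.
\end{equation}
We always have $\gamma<1/4$, and $\gamma>0$ is equivalent to
\begin{equation}\label{threshold}
b>\frac{p}{p-2}\Big(1+\frac1{2\eta}\Big).
\end{equation}
The long run covariance is $C(f,g)=\sum_{k\in\Z}\E[f(\epsilon_0)g(\epsilon_k)]$ for $f,g\in(L^1)^*$.

\begin{theorem}\label{Thm:Upper}
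Let B1) to B3) and \eqref{threshold} hold. Then $C$ is the covariance of a centered Gaussian measure on $L^1$. On an extension of the probability space there is an $L^1$ valued Brownian motion $B$ with covariance $C$ such that
\[
\E\left[\sup_{n\ge2}\frac{\norm{S_n-B(n)}_1}{n^{1/2-\gamma}(\log n)^9}\right]<\infty.
\]
In particular, $\norm{S_n-B(n)}_1=O(n^{1/2-\gamma}(\log n)^9)$ almost surely.
\end{theorem}

The next theorem shows that neither \eqref{gamma} nor \eqref{threshold} can be improved. It includes independent sequences as the case $b=\infty$, for which we set
\[
\gamma(p,\infty,\eta)=\lim_{b\to\infty}\gamma(p,b,\eta)=\frac{\eta(p-2)}{2(p\eta+p-1)}.
\]

\begin{theorem}\label{Thm:Lower}
Let $p\in(2,\infty)$, $b\in(0,\infty]$ and $\eta\in(0,1]$. There is a centered stationary sequence that satisfies B1) and B3), has $\beta(k)\le k^{-b}$ for all $k\ge1$ if $b<\infty$, is independent if $b=\infty$, and has the following properties.
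\begin{enumerate}
\item[i)] If $\gamma>0$, there is $c>0$ such that for all large $n$ and every centered Gaussian element $G$ of $L^1$, defined on any extension of the probability space,
\[
\p\big(\norm{S_n-G}_1\ge n^{1/2-\gamma}(\log n)^{-2}\big)\ge c.
\]
\item[ii)] If $\gamma\le0$, then $\norm{S_n}_1/\sqrt n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\noindent
\textbf{Discussion of the Assumptions}
In our notation, and with $p=2+\delta$, the assumptions of Bastian (2025) are the following.
\begin{enumerate}
\item[A1)] Condition B1).
\item[A2)] $\beta(k)\le k^{-(1+\varepsilon)(1+2/\delta)}$ for some $\varepsilon>0$, and $\sum_kk^{a}\beta(k)^{\delta/(2+\delta)}<\infty$ for some $a>2+2/\delta$. (There $a$ is written as $1/(1/2-\tau)$.)
\item[A3)] $\int_0^1(\E\epsilon_0(t)^2)^{1/2}dt<\infty$.
\item[A4)] $(\E\norm{G_0(\cdot+y)-G_0}_1^2)^{1/2}\le C_1y^\eta$, where $G_0$ is centered Gaussian with the covariance of $\epsilon_0$.
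\end{enumerate}
The integral in B3) equals $\sqrt{\pi/2}\,\E\int_0^{1-y}|G_0(t+y)-G_0(t)|dt$, so A4) implies B3). Condition A2) does not involve $\eta$, whereas \eqref{threshold} does. Comparing the two gives the following result.

\begin{corollary}\label{Cor:Range}
Fix $\delta>0$ and $\eta\in(0,1]$. Every sequence satisfying A1) to A4) admits an approximation \eqref{sip} if and only if $\eta\ge\delta/(4+4\delta)$. In that case A1) to A4) imply the hypotheses of Theorem \ref{Thm:Upper}.
\end{corollary}

Thus Theorem 2.2 of Bastian (2025) is false for very rough curves, and in all other cases it follows from Theorem \ref{Thm:Upper}. Its proof bounds $\E f(S_n)^2/n$ by a constant multiple of $\E f(\epsilon_0)^2$, with a constant that does not depend on the functional $f$. The sequences in Theorem \ref{Thm:Lower} show that $\beta$-mixing does not give such a bound. We do not use any result of that paper in our proofs.

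\begin{remark}\leavevmode
\begin{enumerate}
\item[i)] For $p=4$ and $\eta=1$, condition A2) forces $\beta(k)=o(k^{-8})$. Theorem \ref{Thm:Upper} needs $\alpha(k)=O(k^{-b})$ for some $b>3$, and $b=3$ is not enough.
\item[ii)] Under geometric strong mixing, every $\gamma'<\gamma(p,\infty,\eta)$ is admissible in \eqref{sip}. No exponent above $\gamma(p,\infty,\eta)$ is admissible for all independent sequences in the class. If all moments are finite, the error is $O(n^{1/(2+2\eta)+\varepsilon})$ for any given $\varepsilon>0$. This is $O(n^{1/3+\varepsilon})$ for curves as rough as Brownian paths.
\item[iii)] Optimality refers to the class described by B1) to B3), and individual sequences may allow better rates. We do not determine the best power of the logarithm.
\end{enumerate}
\end{remark}

\section{Change Point Detection}\label{sec3}

Suppose that we observe $X_{n,i}=\mu_{n,i}+\epsilon_i$ for $1\le i\le n$, with deterministic means $\mu_{n,i}\in L^1$. The statistic proposed by Bastian (2025) for the hypothesis $H_0:\mu_{n,1}=\dots=\mu_{n,n}$ is
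\[
\hat T_n=\frac1{\sqrt n}\max_{k\le n}\Big\lVert\sum_{i=1}^kX_{n,i}-\frac kn\sum_{i=1}^nX_{n,i}\Big\rVert_1.
\]
Let $T_n^G$ be the same statistic computed from the independent Gaussian observations $\mu_{n,i}+B(i)-B(i-1)$, and let $T=\sup_{0\le s\le1}\norm{B(s)-sB(1)}_1$.

\begin{corollary}\label{Cor:Cusum}\leavevmode
\begin{enumerate}
\item[i)] Under the hypotheses of Theorem \ref{Thm:Upper} we have $\E|\hat T_n-T_n^G|=O(n^{-\gamma}(\log n)^9)$, uniformly over all choices of the means. Under $H_0$, the Wasserstein distance of order one between $\hat T_n$ and $T$ obeys the same bound.
\item[ii)] If \eqref{threshold} fails, there are errors satisfying B1) to B3) for which $\hat T_n\to\infty$ in probability under $H_0$.
\end{enumerate}
\end{corollary}

Part i) reduces questions about level and power to the Gaussian model, for any number and size of changes. In the situation of part ii), a test with any fixed critical value has size tending to one.

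\section{Proofs}\label{sec4}

We write $|\cdot|$ for a Euclidean or Hilbert norm, $|\cdot|_\infty$ for the maximum norm, and $[X]_q=(\E|X|^q)^{1/q}$. The operator and trace norms of a matrix are $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_{\rm tr}$. Constants in $\lesssim$ and $\asymp$ may depend on $p,b,\eta,C_1$ and $\E\norm{\epsilon_0}_1^p$, but never on a dimension or a number of summands. Successive couplings of random elements of Polish spaces are combined by the gluing lemma.

\subsection{Some Facts about Strongly Mixing Sequences}

The following covariance inequality is due to Dehling and Philipp (1982).

\begin{Lemma}\label{Lem:Cov}
There is an absolute constant $c$ such that, for random elements $X,Y$ of a separable Hilbert space and $2<q\le\infty$,
\[
|\E\langle X,Y\rangle-\langle\E X,\E Y\rangle|\le c\,\alpha(X,Y)^{1-2/q}[X]_q[Y]_q.
\]
\end{Lemma}

Assume $\theta>1$ and put $r=p(b+1)/(p+b)$, so that $r>2$. We use Theorem 6.2 of Rio (2017) in its form for polynomial rates. If $(\xi_i)$ is a centered stationary real sequence with $[\xi_0]_p\le1$ and mixing coefficients as in B2), then for all $x>0$ and $q\ge1$
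\begin{equation}\label{rio}
\p\Big(\max_{k\le\ell}\Big|\sum_{i=1}^k\xi_i\Big|\ge4x\Big)\le4\Big(1+\frac{x^2}{qs_\ell^2}\Big)^{-q/2}+c\,\ell q^{r-1}x^{-r},
\end{equation}
where $s_\ell^2=\sum_{i,k=1}^{\ell}|\E\xi_i\xi_k|$ and $c$ depends only on $p,b,C_1$.

A dyadic interval of integers is a set $\{(u-1)2^v+1,\dots,u2^v\}$ with $u\ge1$, $v\ge0$. The set $\{1,\dots,K\}$ contains at most $2K$ of them, of $\Lambda=1+\lfloor\log_2K\rfloor$ different lengths. Every initial segment is a disjoint union of dyadic intervals of distinct lengths. This gives the Rademacher--Menshov inequality: if $\E|\sum_{i\in I}\xi_i|^2\le\sigma^2|I|$ for all intervals $I\subset\{1,\dots,K\}$, then
\begin{equation}\label{rm}
\Big[\max_{k\le K}\Big|\sum_{i=1}^k\xi_i\Big|\Big]_2\le\Lambda\sigma\sqrt K.
\end{equation}

\begin{Lemma}\label{Lem:Mom}
Assume B1), B2) and $\theta>1$. Let $H:L^1\to\R^d$ be bounded and linear, and put $X_i=H\epsilon_i$ and $v=[X_0]_2^{1-1/\theta}[X_0]_p^{1/\theta}$. The following bounds hold with constants that do not depend on $H$.
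\begin{enumerate}
\item[i)] $\sum_{k\in\Z}|\E\langle X_0,X_k\rangle|\lesssim v^2$.
\item[ii)] $\big[\max_k|\sum_{i\in A,\,i\le k}X_i|\big]_2\lesssim v\sqrt{|A|}\log(2|A|)$ for every finite nonempty $A\subset\Z$.
\item[iii)] For a constant $c$, and uniformly in $x>0$, $q\ge1$ and $\ell\ge1$,
\[
\p\Big(\max_{k\le\ell}\Big|\sum_{i=1}^kX_i\Big|>x\Big)\lesssim\Big(\frac{cq\ell v^2}{x^2}\Big)^{q/2}+\ell q^{r-1}\Big(\frac{[X_0]_p}{x}\Big)^r.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We may assume $v>0$. By the Cauchy--Schwarz inequality and Lemma \ref{Lem:Cov},
\[
|\E\langle X_0,X_k\rangle|\lesssim\min\{[X_0]_2^2,\ |k|^{-\theta}[X_0]_p^2\}.
\]
Splitting the sum at $|k|=([X_0]_p/[X_0]_2)^{2/\theta}\ge1$ gives i). Hence $\E|\sum_{i\in A}X_i|^2\lesssim v^2|A|$ for every finite $A$, and ii) follows from \eqref{rm}.

For iii), let $\mathcal G$ be the set of $z\in\R^d$ with $[\langle z,X_0\rangle]_2\le c_p[X_0]_2$ and $[\langle z,X_0\rangle]_p\le c_p[X_0]_p$. By Fubini's theorem and Markov's inequality, $\mathcal G$ has standard Gaussian measure at least $0.9$ for a constant $c_p$ depending only on $p$. For each $y\in\R^d$, the set $\{z:|\langle z,y\rangle|\ge|y|/2\}$ has Gaussian measure at least $0.6$. It therefore meets $\mathcal G$ in measure at least $1/2$. Taking for $y$ a partial sum of maximal norm and using Fubini's theorem again, we obtain
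\[
\p\Big(\max_{k\le\ell}\Big|\sum_{i=1}^kX_i\Big|>x\Big)\le2\sup_{z\in\mathcal G}\p\Big(\max_{k\le\ell}\Big|\sum_{i=1}^k\langle z,X_i\rangle\Big|\ge\frac x2\Big).
\]
Apply \eqref{rio} to $\xi_i=\langle z,X_i\rangle/(c_p[X_0]_p)$, and bound $s_\ell^2$ by applying i) to this real sequence.
\end{proof}

\subsection{Gaussian Coupling of Bounded Mixing Vectors}

For a norm $\norm{\cdot}$ on $\R^N$ let $W(U,V)$ be the minimum of $\E\norm{U-V}$ over all couplings. By Kantorovich--Rubinstein duality, it equals the supremum of $\E f(U)-\E f(V)$ over all $f$ that are 1-Lipschitz for $\norm{\cdot}$.

\begin{Lemma}\label{Lem:Dec}
Let $\zeta_1,\dots,\zeta_K$ be random vectors in $\R^N$ with $|\zeta_i|\le1$, and put $a=\sum_{i=2}^K\alpha((\zeta_1,\dots,\zeta_{i-1}),\zeta_i)$. Let $\zeta_1^*,\dots,\zeta_K^*$ be independent with the same marginal laws, and let $Z$ be standard normal in $\R^N$. Then, for every norm,
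\[
W\Big(\sum_i\zeta_i,\sum_i\zeta_i^*\Big)\lesssim(1+a)(\E\norm{Z}^2)^{1/2},
\]
with an absolute constant.
\end{Lemma}

\begin{proof}
Put $\rho=(\E\norm Z^2)^{1/2}$. Let $f$ be 1-Lipschitz and $F(x)=\E f(x+Z)$, so that $|F-f|\le\rho$. In the $L^2$ space of the standard Gaussian measure on $\R^N$, define
\[
\Psi(x)=f(x+\cdot)-f(x),\qquad\Phi(y)=\exp(\langle y,\cdot\rangle-|y|^2/2).
\]
Then $|\Psi(x)|\le\rho$ and $|\Phi(y)|=e^{|y|^2/2}$. A shift of the Gaussian measure gives
\[
F(x+y)=f(x)+\langle\Psi(x),\Phi(y)\rangle.
\]
Take $(\zeta_i^*)$ independent of $(\zeta_i)$, and put $x_i=\sum_{k<i}\zeta_k+\sum_{k>i}\zeta_k^*$. Given $(\zeta_k^*)_{k>i}$, the element $\Psi(x_i)$ is a function of $\zeta_1,\dots,\zeta_{i-1}$, and the conditional mean of $F(x_i+\zeta_i)-F(x_i+\zeta_i^*)$ is its covariance with $\Phi(\zeta_i)$. Lemma \ref{Lem:Cov} with $q=\infty$ yields
\[
|\E F(x_i+\zeta_i)-\E F(x_i+\zeta_i^*)|\le c\sqrt e\,\rho\,\alpha((\zeta_1,\dots,\zeta_{i-1}),\zeta_i),
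\]
where the left side vanishes for $i=1$. Since $x_i+\zeta_i=x_{i+1}+\zeta_{i+1}^*$, these differences telescope. Thus $|\E f(\sum\zeta_i)-\E f(\sum\zeta_i^*)|\le(2+c\sqrt e\,a)\rho$.
\end{proof}

The next lemma follows the method of Eldan et al.\ (2020), with the error measured in operator norm.

\begin{Lemma}\label{Lem:Ind}
Let $\zeta_1,\dots,\zeta_K$ be independent centered vectors in $\R^N$ with $|\zeta_i|\le1$, and put $\lambda=\log(8KN)$. Their sum $S$ can be coupled with $G\sim\mathcal N(0,\Cov S)$ so that $\E|S-G|_\infty\lesssim\lambda^3$, with an absolute constant.
\end{Lemma}

\begin{proof}
Conditional expectations of $\zeta_i$ on finer and finer finite partitions converge to $\zeta_i$ in mean square. We may therefore assume that each $\zeta_i$ takes finitely many values.

\textbf{Embedding.} Let $\mu$ be a finitely supported law on the unit ball with barycenter $x$, and suppose that it is not a point mass. Choose an atom $y\ne x$. Let $\mu'$ be $\mu$ conditioned on the complement of $\{y\}$, and let $x'$ be its barycenter. Run a standard one dimensional Brownian motion from $x$ along the segment $[y,x']$ until it hits an endpoint. It hits $y$ with probability $\mu(\{y\})$. In that case stop, and otherwise repeat the procedure with $\mu'$. After finitely many rounds the position has law $\mu$.

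We can thus write $\zeta_i=\int_0^\infty\vartheta_{i,t}\,dw_{i,t}$. Here the $w_i$ are independent real Brownian motions, $\vartheta_i$ is adapted to $w_i$, and $|\vartheta_{i,t}|=\1\{t<\tau_i\}$ for a stopping time $\tau_i$. The integral $M_t$ up to time $t$ stays in the unit ball, and $|M_t|^2-t\wedge\tau_i$ is a martingale. Hence the conditional mean of $(\tau_i-t)_+$ given the past up to $t$ is at most 1. Markov's inequality, applied at times $0,2,4,\dots$, gives
\begin{equation}\label{tau}
\p(\tau_i>t)\le2^{1-t/2}.
\end{equation}

Let $\Theta_t$ be the matrix with columns $\vartheta_{i,t}$, and put $V_t=\Theta_t\Theta_t^\top$ and $\bar V_t=\E V_t$. Let $\Pi_t$ be the projection onto the range of $V_t$ and let $w'$ be an independent Brownian motion in $\R^N$. With $V_t^{-1/2}$ denoting the pseudoinverse, L\'evy's theorem shows that $d\tilde w_t=V_t^{-1/2}\Theta_t\,dw_t+(I-\Pi_t)\,dw_t'$ defines a Brownian motion in $\R^N$. Moreover
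\[
S=\int_0^\infty V_t^{1/2}d\tilde w_t,\qquad G:=\int_0^\infty\bar V_t^{1/2}d\tilde w_t\sim\mathcal N(0,\Cov S).
\]

\textbf{Comparison of the square roots.} Put $\Delta_t=\norm{V_t^{1/2}-\bar V_t^{1/2}}_{\rm op}$. Fix $t$ and omit it from the notation. For $u>0$ let
\[
E_u=(\bar V+uI)^{-1/2}(V-\bar V)(\bar V+uI)^{-1/2}=\sum_i(z_iz_i^\top-\E z_iz_i^\top),
\]
where $z_i=(\bar V+uI)^{-1/2}\vartheta_i$. The summands are independent and have norm at most $1/u$. The sum of their expected squares is at most $u^{-1}\sum_i\E z_iz_i^\top\preceq u^{-1}I$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
\[
\p(\norm{E_u}_{\rm op}\ge x)\le2N\exp\Big(-\frac{ux^2}{2+2x/3}\Big).
\]
Therefore $e_u=\min\{1,2\norm{E_u}_{\rm op}\}$ satisfies $[e_u]_\lambda\lesssim\sqrt{\lambda/u}$. Also $e_u\le2K/u$, because $V$ and $\bar V$ lie between $0$ and $KI$.

Next,
\[
\norm{(V+uI)^{-1}-(\bar V+uI)^{-1}}_{\rm op}\le e_u/u.
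\]
Indeed, both inverses lie between $0$ and $I/u$, and if $\norm{E_u}_{\rm op}\le1/2$ then $\norm{(I+E_u)^{-1}-I}_{\rm op}\le2\norm{E_u}_{\rm op}$. The identity
\[
V^{1/2}-\bar V^{1/2}=\frac1\pi\int_0^\infty\sqrt u\,\big((\bar V+uI)^{-1}-(V+uI)^{-1}\big)du
\]
now yields
\[
[\Delta_t]_\lambda\lesssim\int_0^1\frac{du}{\sqrt u}+\sqrt\lambda\int_1^{K^2}\frac{du}u+K\int_{K^2}^\infty\frac{du}{u^{3/2}}\lesssim\lambda^{3/2}.
\]

\textbf{Conclusion.} Since $\norm{V_t}_{\rm op}\le K\1\{\max_i\tau_i>t\}$ and $\lambda\ge2$, inequality \eqref{tau} also gives $[\Delta_t]_\lambda^2\le4K(K2^{1-t/2})^{2/\lambda}\lesssim K2^{-t/\lambda}$. Using the first bound for $t\le2\lambda^2$ and this one for larger $t$, we get $\int_0^\infty[\Delta_t]_\lambda^2dt\lesssim\lambda^5$. Each coordinate of $S-G$ is the terminal value of a continuous martingale with quadratic variation at most $\int_0^\infty\Delta_t^2dt$. The Burkholder--Davis--Gundy inequality $[M_\infty]_q\le2\sqrt q\,[\langle M\rangle_\infty^{1/2}]_q$, valid for $q\ge2$ (Carlen and Kr\'ee, 1991), bounds its $\lambda$-norm by a multiple of $\lambda^3$. Taking the maximum over the coordinates costs a factor $N^{1/\lambda}\le e$.
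\end{proof}

An almost sure statement needs one coupling for all time scales. The following lemma provides it.

\begin{Lemma}\label{Lem:Array}
For $\nu\ge\nu_0\ge1$ let $\xi_{\nu,1},\dots,\xi_{\nu,K_\nu}$ be centered vectors in $\R^{d_\nu}$ with $|\xi_{\nu,i}|\le1$, where $\log(K_\nu d_\nu)=O(\nu)$. Let $\alpha_{\nu,i}$ be the strong mixing coefficient between $\xi_{\nu,i}$ and the family of its predecessors in lexicographic order. If $\sum_{\nu,i}\alpha_{\nu,i}<\infty$, there is a coupling with mutually independent $g_{\nu,i}\sim\mathcal N(0,\Cov\xi_{\nu,i})$ such that
\[
\sum_\nu\nu^{-13/2}\,\E\max_{k\le K_\nu}\Big|\sum_{i\le k}(\xi_{\nu,i}-g_{\nu,i})\Big|_\infty<\infty.
\]
\end{Lemma}

\begin{proof}
Put $\Lambda_\nu=1+\lfloor\log_2K_\nu\rfloor=O(\nu)$. For $x\in(\R^{d_\nu})^{K_\nu}$ define
\[
\mathcal A_\nu x=\Lambda_\nu^{-1/2}\Big(\sum_{i\in I}x_i\Big)_I\in\R^{N_\nu},\qquad N_\nu\le2K_\nu d_\nu,
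\]
where $I$ runs through the dyadic intervals in $\{1,\dots,K_\nu\}$. This linear map is injective and satisfies
\begin{equation}\label{tree}
\max_k\Big|\sum_{i\le k}x_i\Big|_\infty\le\Lambda_\nu^{3/2}|\mathcal A_\nu x|_\infty.
\end{equation}
The vector $U_\nu=\mathcal A_\nu((\xi_{\nu,i})_i)$ is the sum of the vectors $\zeta_{\nu,i}=\Lambda_\nu^{-1/2}(\xi_{\nu,i}\1\{i\in I\})_I$, and $|\zeta_{\nu,i}|\le1$.

Fix $M$. Regard all $\zeta_{\nu,i}$ with $\nu\le M$ as elements of $\bigoplus_{\nu\le M}\R^{N_\nu}$, with the norm $\norm y=\sum_\nu\nu^{-5}|y_\nu|_\infty$. A standard normal vector in this space satisfies $(\E\norm Z^2)^{1/2}=O(\sum_\nu\nu^{-9/2})=O(1)$. By Lemma \ref{Lem:Dec} we may replace all $\zeta_{\nu,i}$ by independent copies at a cost that is bounded in $M$. We then apply Lemma \ref{Lem:Ind} independently for each $\nu$, at cost $O(\sum_\nu\nu^{-5}\nu^3)=O(1)$. This gives independent $G_\nu\sim\mathcal N(0,\sum_i\Cov\zeta_{\nu,i})$ with
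\begin{equation}\label{cost}
\sum_{\nu\le M}\nu^{-5}\E|U_\nu-G_\nu|_\infty\le c,
\end{equation}
where $c$ does not depend on $M$.

Extend each of these couplings to a coupling of the infinite sequences $(U_\nu)$ and $(G_\nu)$. The marginals are fixed, so the couplings are tight and have a weak limit point. Each partial sum in \eqref{cost} is the mean of a nonnegative continuous function. By the portmanteau theorem and monotone convergence, the limit satisfies \eqref{cost} with $M=\infty$. Finally, $G_\nu$ has the law of the image under $\mathcal A_\nu$ of independent $\mathcal N(0,\Cov\xi_{\nu,i})$ vectors. Put $(g_{\nu,i})_i=\mathcal A_\nu^{-1}G_\nu$ and use \eqref{tree}.
\end{proof}

\subsection{Theorem \ref{Thm:Upper}: Strong invariance principle}

Put
\[
\omega=\eta-\frac{2\eta+1}{2\theta}.
\]
Condition \eqref{threshold} says that $\omega>0$, and it implies $\theta>1$.

\medskip\noindent
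\textbf{Step 1: Euclidean norms on the Haar levels.}
Let $P_j$ be the operator that averages over the $2^j$ dyadic subintervals $I$ of $[0,1]$ of length $2^{-j}$. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$, so that $f=\sum_{j\ge0}Q_jf$ in $L^1$. For intervals $I$ of level $j$ define $\sigma_I=[\int_IQ_j\epsilon_0]_2$, and let $s_j$ be their sum. If $j\ge1$ and $I,I'$ are the left and right halves of an interval of level $j-1$, then
\[
\int_IQ_jf=-\int_{I'}Q_jf=\frac12\int_I\big(f(t)-f(t+2^{-j})\big)dt.
\]
Minkowski's inequality and B3) give $s_j\lesssim2^{-j\eta}$. For $j=0$ this follows from B1).

Set $w_I=(\sigma_I/s_j+2^{-j})/2$, with $0/0=0$, so that $\sum_Iw_I\le1$. Define $H_j:L^1\to\R^{2^j}$ and $H_j':\R^{2^j}\to L^1$ by
\[
H_jf=\Big(w_I^{-1/2}\int_IQ_jf\Big)_I,\qquad H_j'x=2^j\sum_Iw_I^{1/2}x_I\1_I.
\]
Then $H_j'H_j=Q_j$, and $\norm{H_j'x}_1\le|x|$ by the Cauchy--Schwarz inequality. Hence
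\begin{equation}\label{dom}
\norm f_1\le\sum_{j\ge0}|H_jf|.
\end{equation}
Let $X_i^j=H_j\epsilon_i$. We have $\E|X_0^j|^2=\sum_I\sigma_I^2/w_I\le2s_j^2$ and $|H_jf|\le2^{(j+1)/2}\norm{Q_jf}_1\le2^{(j+3)/2}\norm f_1$. Therefore
\begin{equation}\label{levels}
[X_0^j]_2\lesssim2^{-j\eta},\qquad[X_0^j]_p\lesssim2^{j/2},\qquad v_j:=[X_0^j]_2^{1-1/\theta}[X_0^j]_p^{1/\theta}\lesssim2^{-j\omega}.
\end{equation}

The series defining $C$ converges absolutely by Lemma \ref{Lem:Cov}. Let $(G^j)_{j\ge0}$ be jointly centered Gaussian vectors whose covariances are the long run covariances of $(X_i^j)_{j\ge0}$. Lemma \ref{Lem:Mom} i) gives $[G^j]_2\lesssim2^{-j\omega}$, so $\sum_jH_j'G^j$ converges in mean square to a Gaussian element of $L^1$. The same lemma gives $[f(S_n-P_jS_n)]_2\lesssim\norm f\sqrt n\,2^{-j\omega}$ for $f\in(L^1)^*$. Letting first $n$ and then $j$ tend to infinity shows that this Gaussian element has covariance $C$. A Brownian motion $B$ with this covariance satisfies, by Doob's inequality and the growth of Gaussian moments,
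\begin{equation}\label{bm}
\Big[\sup_{s\le t}|H_jB(s)|\Big]_q\lesssim\sqrt{qt}\,2^{-j\omega},\qquad q\ge2.
\end{equation}

\medskip\noindent
\textbf{Step 2: Choice of the parameters.}
Let $\nu\ge\nu_0$, where $\nu_0$ is a large constant, and put $n=2^\nu$. The following quantities depend on $\nu$, which we usually suppress. Define real numbers $D,m\ge1$ by
\[
m^\theta=D^{2\eta+1},\qquad n=Dm^{b+1}.
\]
Here $D$ will be the spatial resolution and $m$ the length of the gaps between blocks. Then $m=D^{2\eta-2\omega}$ and, by \eqref{gamma}, $D^\omega=n^\gamma$. The target error is
\[
R=n^{1/2-\gamma}=\sqrt n\,D^{-\omega}.
\]
We have $m^{\theta-1}=D^{1+2\omega}$, hence $(R/D)^2=m^{b+2-\theta}=m^{2+2b/p}$ and $(R/D)^r=m^{b+1}$. Consequently
\begin{equation}\label{ident}
(R/D)^{r-2}=m^{\theta-1}=D^{1+2\omega}.
\end{equation}
Put $\kappa=\max\{1,2\omega\}$ and
\[
J=\lfloor\log_2D\rfloor,\qquad\ell=\lceil nD^{-\kappa}\rceil,\qquad K=\lceil n/\ell\rceil.
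\]
Then $J\le\nu$, $n\le K\ell\le2n$ and $K\le2D^\kappa$. We claim that
\begin{equation}\label{par}
m\le\ell D^{-2\omega}\le\frac{2R^2}K,\qquad Km^{-b}\le2D^{-\eta},\qquad\ell\,2^{j(1-2\omega)}\le2R^2\quad(0\le j\le J).
\end{equation}
Since $\omega<\eta\le1$ we have $\kappa\le2$, and $n\ge Dm^\theta=D^{2\eta+2}$. Hence $\ell\ge D^{2\eta}=mD^{2\omega}$. Together with $K\ell\le2n$, this proves the first assertion. The second follows from $m^b\ge D^{2\eta+1}$ and $\kappa\le1+\eta$. The third follows from $\ell\le2nD^{-\kappa}$ and $2^{j(1-2\omega)}\le D^{\kappa-2\omega}$.

Divide the positive integers into consecutive epochs indexed by $\nu\ge\nu_0$. Epoch $\nu$ consists of $K$ consecutive blocks of length $\ell$. The first $\lceil m\rceil$ indices of a block are called its gap. By \eqref{par}, $\lceil m\rceil<\ell$ if $\nu_0$ is large.

Within an epoch write $X_i=(X_i^0,\dots,X_i^J)$, a vector of dimension less than $2D$. Let $F_i$ be the sum of these vectors over the $i$th block, and let $Y_i$ be the sum over that block without its gap. Superscripts always indicate the level. For a sequence $x=(x_1,\dots,x_K)$ of such vectors put
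\[
\norm x_*=\sum_{j=0}^J\max_{k\le K}\Big|\sum_{i\le k}x_i^j\Big|.
\]

\medskip\noindent
\textbf{Step 3: Gaps and truncation.}
Lemma \ref{Lem:Mom} ii), applied to the union of the gaps, gives with \eqref{levels} and \eqref{par}
\begin{equation}\label{gaps}
\E\norm{F-Y}_*\lesssim\nu\sqrt{Km}\lesssim\nu R.
\end{equation}
For $j\le J$ let $t_j=\nu2^{-j/2}R$ and $M_j=\max_{k\le\ell}|\sum_{i=1}^kX_i^j|$. We apply Lemma \ref{Lem:Mom} iii) with $q=2\nu$. By \eqref{levels} and \eqref{par} we have $\ell v_j^2\lesssim2^{-j}R^2$, so $cq\ell v_j^2\le t_j^2/e^2$ if $\nu_0$ is large. Thus
\[
\p(M_j>x)\lesssim\Big(\frac{t_j}{ex}\Big)^{2\nu}+\ell\nu^{r-1}2^{jr/2}x^{-r}.
\]
Integrating this bound and using $r>2$, we obtain
\begin{equation}\label{tail}
\E\big[M_j^2\1\{M_j>t_j\}\big]\lesssim t_j^2e^{-2\nu}+\nu\ell\,2^{j(r-1)}R^{2-r}\lesssim\frac{\nu R^2}K.
\end{equation}
In the last step we used $K\le2^\nu$ for the first term. For the second we used $2^{j(r-1)}R^{2-r}\le D(R/D)^{2-r}=D^{-2\omega}$, which follows from \eqref{ident}, and then \eqref{par}.

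Truncate each level separately:
\[
\bar Y_i^j=Y_i^j\1\{|Y_i^j|\le t_j\}-\E\big[Y_i^j\1\{|Y_i^j|\le t_j\}\big],\qquad\tilde Y_i^j=Y_i^j-\bar Y_i^j.
\]
By \eqref{tail} and stationarity, $\E|\tilde Y_i^j|^2\lesssim\nu R^2/K$. The Cauchy--Schwarz inequality gives the same bound for the covariance of adjacent blocks. For the other pairs we use Lemma \ref{Lem:Cov} and the crude bound $[\tilde Y_i^j]_p\lesssim\ell\sqrt D$. Since $\ell\ge m$, relations \eqref{ident} and \eqref{par} give
\[
\sum_{k=2}^{K-i}|\E\langle\tilde Y_i^j,\tilde Y_{i+k}^j\rangle|\lesssim\sum_{k\ge2}((k-1)\ell)^{-\theta}\ell^2D\lesssim\ell Dm^{1-\theta}=\ell D^{-2\omega}\le\frac{2R^2}K.
\]
So \eqref{rm} applies on each level with $\sigma^2\lesssim\nu R^2/K$. Summing over the levels yields
\begin{equation}\label{trunc}
\E\norm{Y-\bar Y}_*\lesssim\nu^{5/2}R.
\end{equation}

\medskip\noindent
\textbf{Step 4: Coupling of the truncated blocks.}
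The vectors
\[
\xi_{\nu,i}=(J+1)^{-1/2}\big(\bar Y_i^j/(2t_j)\big)_{0\le j\le J}
\]
are centered and satisfy $|\xi_{\nu,i}|\le1$. A gap separates $\xi_{\nu,i}$ from all earlier blocks, including those of earlier epochs. Hence $\sum_i\alpha_{\nu,i}\lesssim Km^{-b}\le2D^{-\eta}$. This is summable in $\nu$, because $D=2^{\nu\gamma/\omega}$.

Apply Lemma \ref{Lem:Array} and undo the scaling. We obtain vectors $\bar Z_i\sim\mathcal N(0,\Cov\bar Y_1)$ that are independent within and across epochs. On level $j$ the Euclidean norm is at most $2^{j/2}$ times the maximum norm, and $\sum_{j\le J}2^{j/2}\cdot2t_j\sqrt{J+1}\lesssim\nu^{5/2}R$. Therefore
\begin{equation}\label{main}
\sum_{\nu\ge\nu_0}\frac{\E\norm{\bar Y-\bar Z}_*}{\nu^9R}<\infty.
\end{equation}

\medskip\noindent
\textbf{Step 5: Adjustment of the covariance.}
Extend the $\bar Z_i$ to independent centered Gaussian pairs $(\bar Z_i,\tilde Z_i)$ with the covariance of $(\bar Y_1,\tilde Y_1)$. Then $Z_i=\bar Z_i+\tilde Z_i$ has covariance $\Sigma_Y=\Cov Y_1$. By Doob's inequality,
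\begin{equation}\label{cov1}
\E\norm{\bar Z-Z}_*\le2\sqrt K\sum_{j\le J}[\tilde Y_1^j]_2\lesssim\nu^{3/2}R.
\end{equation}

Let $\Gamma_k=\E X_0X_k^\top$ and $\Sigma=\sum_{k\in\Z}\Gamma_k$. Then
\[
\ell\Sigma-\Sigma_Y=\sum_{k\in\Z}\min\{\ell,\lceil m\rceil+|k|\}\,\Gamma_k.
\]
The norm $\norm{\Gamma_k}_{\rm tr}$ is the maximum of $\E\langle OX_0,X_k\rangle$ over orthogonal matrices $O$, so Lemma \ref{Lem:Cov} applies to it. Define $p_0\in(2,p)$ by $1/p_0=(1-1/\theta)/2+1/(p\theta)$, which means $1-2/p_0=1/b$. By H\"older's inequality and \eqref{levels}, $[X_0]_{p_0}\le\sum_jv_j\lesssim1$ and $[X_0]_p\lesssim\sqrt D$. The choices $q=p_0$ and $q=p$ give
\[
\norm{\Gamma_k}_{\rm tr}\lesssim(1+|k|)^{-1}\qquad\text{and}\qquad\norm{\Gamma_k}_{\rm tr}\lesssim D|k|^{-\theta}.
\]
Use the first bound for $|k|\le m$ and the second for $|k|>m$. By \eqref{ident} and \eqref{par},
\[
\norm{\ell\Sigma-\Sigma_Y}_{\rm tr}\lesssim\nu m+\ell Dm^{1-\theta}\lesssim\nu R^2/K.
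\]
For positive semidefinite matrices one has $\operatorname{tr}\big((A^{1/2}-A'^{1/2})^2\big)\le\norm{A-A'}_{\rm tr}$ (Powers and St\o rmer, 1970). Multiplying the same standard normal vector by $\Sigma_Y^{1/2}$ and by $(\ell\Sigma)^{1/2}$, we therefore obtain independent pairs $(Z_i,Z_i')$ with $Z_i'\sim\mathcal N(0,\ell\Sigma)$ and $\E|Z_i-Z_i'|^2\lesssim\nu R^2/K$. Doob's inequality gives
\begin{equation}\label{cov2}
\E\norm{Z-Z'}_*\le2\sqrt{K(J+1)}\,[Z_1-Z_1']_2\lesssim\nu R.
\end{equation}

The family of all $Z_i'$, over all epochs, has the same law as the images under $(H_0,\dots,H_J)$ of the increments of $B$ over the blocks. By gluing we may realize $B$ so that the two families coincide.

\medskip\noindent
\textbf{Step 6: Conclusion.}
Let $\mathcal E_\nu$ be the maximum of $\norm{\sum_{i\in A}(\epsilon_i-B(i)+B(i-1))}_1$ over all initial segments $A$ of epoch $\nu$. By \eqref{dom},
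\[
\mathcal E_\nu\le\norm{F-Z'}_*+\mathcal E_\nu'+\mathcal E_\nu'',
\]
where $\mathcal E_\nu'$ is the maximal contribution of the levels $j>J$, and $\mathcal E_\nu''$ is that of the levels $j\le J$ in a last, incomplete block. Lemma \ref{Lem:Mom} ii) and \eqref{bm} give
\[
\E\mathcal E_\nu'\lesssim\nu\sqrt n\sum_{j>J}2^{-j\omega}\lesssim\nu R.
\]
The maximum of $K$ variables distributed as $M_j$ has mean at most $t_j+(K\E[M_j^2\1\{M_j>t_j\}])^{1/2}$. For the Brownian part we use \eqref{bm} with $q=2\nu$, noting that $K^{1/q}\le2$ and $\ell\le2R^2$. With \eqref{tail} this gives
\[
\E\mathcal E_\nu''\lesssim\sum_{j\le J}\big(t_j+\sqrt\nu R+\sqrt{\nu\ell}\,2^{-j\omega}\big)\lesssim\nu^{3/2}R.
\]
Combining these two bounds with \eqref{gaps} and \eqref{trunc}--\eqref{cov2}, we see that
\[
\Xi=\sum_{\nu\ge\nu_0}\frac{\mathcal E_\nu}{\nu^92^{\nu(1/2-\gamma)}}
\]
is integrable. If $k$ lies in epoch $\nu$, then $\norm{S_k-B(k)}_1\le\sum_{\nu'\le\nu}\mathcal E_{\nu'}\le\nu^92^{\nu(1/2-\gamma)}\Xi$. Since $k\ge2^{\nu-1}$ whenever $\nu>\nu_0$, the theorem follows.\qed

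\subsection{Theorem \ref{Thm:Lower}: Optimality of the exponent}

\textbf{Construction.}
We read $1/b$ as $0$ if $b=\infty$. Put
\[
\varphi=1-\frac2p,\qquad\rho=\frac{1+\eta+2\eta/p}{1+2\eta}<1,\qquad\chi=1+\frac1b+\frac\varphi{2\eta+1}.
\]
Then \eqref{gamma} reads $\gamma\chi=\eta\varphi/(2\eta+1)-1/(2b)$. For $j\ge1$ let $c_j$ be proportional to $j^{-1/\rho}$ with $\sum_jc_j=1$, and define
\begin{gather*}
u_j=2^{-j-2},\qquad m_j=\lfloor2^{j/b}\rfloor,\qquad h_j=(c_j/u_j)^{1/p},\\
d_j=\Big\lceil\big(c_j^{2+2\eta-2/p}\,2^{j\varphi}\big)^{1/(2\eta+1)}\Big\rceil,\qquad\pi_j=\frac{u_j}{m_jd_j}.
\end{gather*}
Choose disjoint intervals $I_{jl}\subset[0,1]$ of length $c_j/d_j$, for $j\ge1$ and $1\le l\le d_j$, and let $e_{jl}=(d_j/c_j)\1_{I_{jl}}$. Let the variables $\zeta_{i,j,l}$, $i\in\Z$, be mutually independent, equal to $\pm1$ with probability $\pi_j/2$ each and to $0$ otherwise. Set
\[
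\epsilon_i=\sum_{j\ge1}h_j\sum_{l=1}^{d_j}e_{jl}\sum_{k=0}^{m_j-1}\zeta_{i-k,j,l}.
\]
Put $a_j=h_j\sqrt{u_jd_j}$ and $\tau_j=a_j\sqrt{m_j}$. The coefficient of $e_{jl}$ has standard deviation $a_j/d_j$ and long run standard deviation $\tau_j/d_j$. The expression inside the ceiling tends to infinity, so substitution gives
\begin{equation}\label{sizes}
a_j\asymp c_j^{1+\eta}d_j^{-\eta},\qquad\tau_j\asymp c_j^\rho2^{-j\gamma\chi}\asymp j^{-1}2^{-j\gamma\chi},\qquad\pi_j\asymp j^{\psi}2^{-j\chi},
\end{equation}
where $\psi=(2+2\eta-2/p)/(1+\eta+2\eta/p)<2$.

\medskip\noindent
\textbf{Verification of the assumptions.}
We have $\norm{\epsilon_0}_1\le\sum_{j,l}\sum_{k<m_j}h_j|\zeta_{-k,j,l}|$. The summands are independent and nonnegative. Their means add up to $\sum_jh_ju_j\le\sum_ju_j^{1-1/p}<\infty$, and their $p$th moments add up to $\sum_jh_j^pu_j=1$. Rosenthal's inequality gives B1).

Next, $\int_0^1[\epsilon_0(t)]_2dt=\sum_ja_j<\infty$, which is A3). Extend functions outside $[0,1]$ by zero or periodically. In either case $\norm{e_{jl}(\cdot+y)-e_{jl}}_1\le2\min\{1,yd_j/c_j\}\le2(yd_j/c_j)^\eta$. By \eqref{sizes},
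\[
\int_0^1[\epsilon_0(t+y)-\epsilon_0(t)]_2\,dt\le2y^\eta\sum_ja_j(d_j/c_j)^\eta\lesssim y^\eta.
\]
This gives B3). By Minkowski's inequality it also gives A4).

If $b=\infty$, all $m_j$ equal 1 and the sequence is independent. Otherwise, replace all $\zeta_{i,j,l}$ with $i\le0$ by independent copies. This produces a copy of $(\epsilon_i)_{i\ge k}$ that is independent of $(\epsilon_i)_{i\le0}$. Only levels with $m_j>k$ are affected, each through fewer than $m_jd_j$ variables. Since $\beta(k)$ is at most the probability that the copy differs from the original,
\[
\beta(k)\le\sum_{j:\,m_j>k}2m_jd_j\pi_j\le2\sum_{j:\,2^j>k^b}u_j\le k^{-b}.
\]

\medskip\noindent
\textbf{Proof of i).}
For large $n$ let $j$ be the smallest index with $n\pi_j\le1$. By \eqref{sizes} we have $n\pi_j\asymp1$, $j\asymp\log n$ and $2^{j\chi}\lesssim nj^2$. Also $m_j\le u_j/\pi_j=o(n)$. Since $0<\gamma<1/4$,
\begin{equation}\label{lattice}
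d_jh_jm_j=\tau_j/\sqrt{\pi_j}\gtrsim n^{1/2-\gamma}j^{-1-2\gamma}\gtrsim n^{1/2-\gamma}(\log n)^{-3/2}.
\end{equation}
Put $A_l=(h_jm_j)^{-1}\int_{I_{jl}}S_n$ and $G_l=(h_jm_j)^{-1}\int_{I_{jl}}G$. The variable $A_l$ is a weighted sum of $n+m_j-1$ of the $\zeta_{i,j,l}$, and $n-m_j+1$ of the weights equal 1. Hence
\[
\p(|A_l|=1)\ge(n-m_j+1)\pi_j(1-\pi_j)^{n+m_j-2}\ge4c
\]
for a constant $c\in(0,1/4)$ and all large $n$.

Every centered normal density is at most $1/2$ on $\{|x|\ge1/2\}$. So $\p(\big||G_l|-1\big|\le c)\le2c$, and this also holds if $G_l=0$. It follows that $\p(|A_l-G_l|>c)\ge2c$, whatever the joint law. The proportion of indices $l\le d_j$ with $|A_l-G_l|>c$ thus has mean at least $2c$. It is therefore at least $c$ with probability at least $c$. On that event
\[
\norm{S_n-G}_1\ge h_jm_j\sum_l|A_l-G_l|\ge c^2d_jh_jm_j.
\]
By \eqref{lattice}, the right side exceeds $n^{1/2-\gamma}(\log n)^{-2}$ for all large $n$.

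\medskip\noindent
\textbf{Proof of ii).}
If $\gamma\le0$, then $\sum_j\tau_j=\infty$ by \eqref{sizes}. For fixed $J$, the central limit theorem for finite moving averages gives
\[
\frac{\norm{S_n}_1}{\sqrt n}\ge\sum_{j\le J}\sum_{l\le d_j}\frac1{\sqrt n}\Big|\int_{I_{jl}}S_n\Big|\overset d\longrightarrow\sum_{j\le J}\sum_{l\le d_j}\frac{\tau_j}{d_j}|g_{jl}|,
\]
with independent standard normal $g_{jl}$. The coefficients have infinite sum. By the three series theorem, the right side tends to infinity almost surely as $J\to\infty$. This proves ii).\qed

\subsection{Corollaries \ref{Cor:Range} and \ref{Cor:Cusum}}

\begin{proof}[Proof of Corollary \ref{Cor:Range}]
Note that $\delta/(2+\delta)=1-2/p$, and that $\eta\ge\delta/(4+4\delta)$ is equivalent to $1/(2\eta)\le2+2/\delta$.

Suppose that this inequality holds. Since $\beta(k)$ is nonincreasing, A2) gives $\beta(k)^{1-2/p}=O(k^{-a-1})$. So B2) holds with $\theta=a+1>3+2/\delta\ge1+1/(2\eta)$, and Theorem \ref{Thm:Upper} applies.

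Otherwise choose $b$ so that $\theta=1+1/(2\eta)$, which means $\gamma=0$, and take the sequence of Theorem \ref{Thm:Lower}. We verified A1), A3) and A4) in its proof. Since $\beta(k)\le k^{-b}$ with $b=\theta(1+2/\delta)$, condition A2) holds with $\varepsilon=\theta-1$ and any $a\in(2+2/\delta,1/(2\eta))$. But $\norm{S_n}_1/\sqrt n\to\infty$ in probability, which excludes \eqref{sip}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Cusum}]
For any means, $|\hat T_n-T_n^G|\le2n^{-1/2}\max_{k\le n}\norm{S_k-B(k)}_1$. The first claim therefore follows from Theorem \ref{Thm:Upper}. Under $H_0$, the statistic $T_n^G$ is the maximum of $n^{-1/2}\norm{B(ns)-sB(n)}_1$ over $s\in\{1/n,\dots,1\}$. The supremum over all $s\in[0,1]$ has the law of $T$. By \eqref{dom} and \eqref{bm} with $q\asymp\log n$, the two differ by $O(\sqrt{\log n/n})$ in mean. This proves i).

For ii), take the sequence of Theorem \ref{Thm:Lower} and repeat the proof of its part ii) with $S_{\lfloor n/2\rfloor}-\lfloor n/2\rfloor S_n/n$ in place of $S_n$. The only change is that the limiting standard deviations are halved.
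\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bastian, P. (2025). Choosing the right norm for change point detection in functional data. arXiv:2501.04476.
\item Basu, R. and Otto, S. (2026). Detecting parameter instabilities in functional concurrent linear regression. arXiv:2602.13152.
\item Carlen, E. and Kr\'ee, P. (1991). $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.} 19, 354--368.
\item Cuny, C. (2017). Invariance principles under the Maxwell--Woodroofe condition in Banach spaces. \emph{Ann. Probab.} 45, 1578--1611.
\item D\'ed\'e, S. (2009). An empirical central limit theorem in $L^1$ for stationary sequences. \emph{Stochastic Process. Appl.} 119, 3494--3515.
\item Dedecker, J. and Merlev\`ede, F. (2017). Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. \emph{Bernoulli} 23, 2083--2127.
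\item Dehling, H. (1983a). Limit theorems for sums of weakly dependent Banach space valued random variables. \emph{Z. Wahrsch. Verw. Gebiete} 63, 393--432.
\item Dehling, H. (1983b). A note on a theorem of Berkes and Philipp. \emph{Z. Wahrsch. Verw. Gebiete} 62, 39--42.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2494--2524.
\item Giraudo, D. and Voln\'y, D. (2014). A counter-example to the central limit theorem in Hilbert spaces under a strong mixing condition. \emph{Electron. Commun. Probab.} 19, no.~62.
\item Heinrichs, F. and Rodr\'iguez, L.-A. (2026). A functional central limit theorem for locally stationary time series in Banach spaces. arXiv:2609.25791.
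\item Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11, 809--813.
\item Kutta, T. and Kokoszka, P. (2025). Prokhorov metric convergence of the partial sum process for reconstructed functional data. arXiv:2506.21172.
\item Lu, J., Wu, W. B., Xiao, Z. and Xu, L. (2022). Almost sure invariance principle of $\beta$-mixing time series in Hilbert space. arXiv:2209.12535.
\item Merlev\`ede, F. and Rio, E. (2012). Strong approximation of partial sums under dependence conditions with application to dynamical systems. \emph{Stochastic Process. Appl.} 122, 386--417.
\item Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli} 29, 3114--3140.
\item Powers, R. T. and St\o rmer, E. (1970). Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1--33.
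\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 821--845.
\end{list}

\end{document}
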